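\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Deep neural networks overcome the curse of dimensionality\\ for space-time solutions of semilinear heat equations\\ precisely up to log-Lipschitz nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question about high-dimensional partial differential equations (PDEs) is when their solutions can be approximated by artificial neural networks (ANNs) whose size is polynomial in the dimension $d$ and in the reciprocal of the accuracy. Ackermann, Jentzen, Kuckuck, and Padgett proved this for space-time solutions of $\partial_tu=\Delta_xu+f(u)$ with Lipschitz continuous $f$ and with ReLU, leaky ReLU, or softplus activation. In this article we determine how far the Lipschitz hypothesis can be weakened. Suppose that the difference quotients of $f$ are bounded by $\Lambda(R)$ at magnitudes up to $R$ and distances down to $1/R$. We prove that their conclusion holds for all such $f$ if and only if $\Lambda(R)=O(\ln R)$. In particular, it holds for $f(u)=u\ln|u|$. Beyond this threshold it fails for ANNs of arbitrary depth and with arbitrary real weights, even if the initial values are sums of univariate functions and the solution at every fixed time has ANN approximations of polynomial size. For a single compactly supported H\"older continuous $f$, space-time approximation to polynomial accuracy requires exponentially many parameters in $d$. For Lipschitz continuous $f$ we show that the optimal dependence on the Lipschitz constant $L$ is $e^{\Theta(L)}$.
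\end{abstract}

\tableofcontents

\section{Introduction}

The cost of grid-based methods for partial differential equations (PDEs) grows exponentially with the dimension, a phenomenon known as the curse of dimensionality (COD). For several classes of PDEs, artificial neural networks (ANNs) are known to escape the COD: accuracy $\eps$ in dimension $d$ can be reached with a number of parameters which is polynomial in $d$ and $1/\eps$.

For semilinear heat equations this was first shown at a fixed time by Hutzenthaler et al.~\cite{HJKN}. We refer to \cite{CHW,NN} for more general differential operators and to \cite{AJKKP,NN} for $L^p$-errors and further activations. Ackermann et al.~\cite{AJKP} passed from a fixed time to space-time regions, and Mukhammadiev \& Salimova~\cite{MS} recently treated residual networks. All of these works assume a globally Lipschitz continuous nonlinearity. Beck et al.~\cite{BHHJK} obtained Monte Carlo approximations for locally Lipschitz continuous nonlinearities of Allen--Cahn type, using truncation and a priori bounds on the solution.

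Less is known about the limits of this theory. The lower bounds in \cite{GIJK,GGJ} concern ANNs of restricted depth. The lower bound in \cite{HN} concerns one particular algorithm for a gradient-dependent nonlinearity. Schaeffer~\cite{Sch} proves lower bounds for semilinear PDEs which are algebraic in the accuracy, for weights that depend continuously on the nonlinearity. None of these results says whether the Lipschitz hypothesis in \cite{AJKP} is needed, or whether space-time approximation can be harder than approximation at every fixed time. Theorems~\ref{thm:threshold} and~\ref{thm:separation} below answer both questions. To our knowledge, the positive and the negative part of the answer are both new.

We first describe the setting. Throughout, fix $T,p\in(0,\infty)$ and an activation $a$, which is either $a(x)=\max\{x,\theta x\}$ with $\theta\in\R\setminus\{-1,1\}$ or the softplus function $a(x)=\ln(1+e^x)$. An ANN $\Phi$ is a tuple of affine maps $\R^{l_{k-1}}\to\R^{l_k}$, $k\in\{1,\dots,H+1\}$, with $H\in\N$ and $l_{H+1}=1$. Its realization $\cR(\Phi)$ is the composition of these maps, with $a$ applied componentwise between consecutive maps. Its number of parameters is $\cP(\Phi)=\sum_kl_k(l_{k-1}+1)$. We write
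\[
\cC(v,\eps)=\inf\{\cP(\Phi)\colon\|v-\cR(\Phi)\|_{L^p(D)}\le\eps\},
\]
where $D=[0,T]\times[0,1]^d$ if $v$ is a function of $(t,x)$, and $D=[0,1]^d$ if $v$ is a function of $x$ alone.

Let $f\in C(\R,\R)$ and $\kappa\ge1$. We call $u\in C^{1,2}([0,T]\times\R^d,\R)$ a \emph{$\kappa$-admissible solution for $f$} if
\begin{equation}\label{eq:pde}
\partial_tu=\Delta_xu+f(u)
\end{equation}
and if for every $\eps\in(0,1]$ there is an ANN $\mathbf G$ with $\cP(\mathbf G)\le\kappa d^\kappa\eps^{-\kappa}$ such that for all $t,x$
\begin{equation}\label{eq:adm}
\eps\bigl(|u(t,x)|+\|\nabla_xu(0,x)\|\bigr)+|u(0,x)-\cR(\mathbf G)(x)|\le\eps\kappa d^\kappa(1+\|x\|)^\kappa.
\end{equation}
We call $f$ \emph{tractable} if for every $\kappa$ and every sequence $u_d\colon[0,T]\times\R^d\to\R$, $d\in\N$, of $\kappa$-admissible solutions for $f$ there is $c$ with $\cC(u_d,\eps)\le cd^c\eps^{-c}$ for all $d\in\N$, $\eps\in(0,1]$. In this language, \cite[Theorem~1.1]{AJKP} (see also \cite[Corollary~5.5]{AJKP}) states that Lipschitz continuous functions are tractable.

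\begin{theorem}\label{thm:threshold}
Let $\Lambda\colon[1,\infty)\to[1,\infty)$ be nondecreasing. Then the following statements are equivalent.
\begin{enumerate}
\item It holds that $\sup_{R\ge1}\Lambda(R)/\ln(1+R)<\infty$.
\item Every $f\in C(\R,\R)$ which satisfies for all $v\ne w$ that
\[
|f(v)-f(w)|\le\Lambda\bigl(\max\{1,|v|,|w|,|v-w|^{-1}\}\bigr)|v-w|
\]
is tractable.
\item Every compactly supported $f\in C(\R,\R)$ which satisfies for all $v\ne w$ that
\begin{equation}\label{eq:small}
|f(v)-f(w)|\le\Lambda\bigl(\max\{1,|v-w|^{-1}\}\bigr)|v-w|
\end{equation}
is tractable.
\item Every $f\in C^\infty(\R,\R)$ which satisfies for all $v$ that
\begin{equation}\label{eq:large}
|f'(v)|\le\Lambda(\max\{1,|v|\})
\end{equation}
is tractable.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:separation}
Let $\alpha\in(0,1)$. Then there exist $\kappa,c\ge1$, a compactly supported $\alpha$-H\"older continuous $f\colon\R\to\R$, and $\kappa$-admissible solutions $u_d$, $d\in\N$, for $f$ with $\sup_d\|u_d\|_\infty<\infty$ such that
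\begin{enumerate}
\item each $u_d(0,\cdot)$ is a sum of univariate functions and is realized exactly by a softplus ANN with one hidden layer and at most $cd^c$ parameters,
\item for every $t\in[0,T]$ there is $c_t\in\R$ such that $\cC(u_d(t,\cdot),\eps)\le c_td^c\eps^{-c}$ for all $d\in\N$, $\eps\in(0,1]$, and
\item it holds for all sufficiently large $d$ that $\cC(u_d,d^{-c})\ge e^{d/c}$.
\end{enumerate}
\end{theorem}

Both theorems follow from Proposition~\ref{prop:upper} and Theorem~\ref{thm:main} in Section~\ref{sec:main}. We add some comments on their content.

The function $\Lambda$ measures the two ways in which $f$ can fail to be Lipschitz continuous: at small distances, as in \eqref{eq:small}, and at large values, as in \eqref{eq:large}. A logarithmic loss is allowed in both at once, which covers $f(v)=\pm v\ln|v|$. No larger loss is allowed in either. For instance, the modulus of continuity $r\ln(1/r)\ln\ln(1/r)$ satisfies Osgood's uniqueness condition but does not imply tractability. Note that Theorem~\ref{thm:threshold} classifies regularity classes, not individual nonlinearities.

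Item~(i) of Theorem~\ref{thm:separation} shows that the difficulty is not hidden in the initial values. It is created by one univariate function $f$, which does not depend on $d$. Items~(ii) and~(iii) show that the step from fixed times in \cite{AJKKP} to space-time regions in \cite{AJKP} can by itself cost exponentially many parameters. The exponent in (ii) is independent of $t$, but the factor $c_t$ is not, because $u_d$ is hard to approximate during a time window which moves towards $0$ as $d$ grows.

Theorem~\ref{thm:main} gives a superpolynomial separation of this kind for every $\Lambda$ beyond the threshold. It also gives a smooth $f$ with $|f'(v)|\le\max\{1,|v|\}^\alpha$ and $\cC(u_d,1)\ge e^{d/c}$ for large $d$. The lower bounds use no complexity-theoretic assumption. The nonlinearities are selected by a counting argument and are not explicit.

The positive part rests on multilevel Picard (MLP) approximations \cite{HJKNW} and on their representation by ANNs \cite{HJKN}. We have to approximate $f$ by functions with Lipschitz constant $L$ of order $\ln(d/\eps)$, so the cost must be $e^{O(L)}$. The estimates used in \cite{AJKP} do not provide this. They bound the error by a multiple of $(1+2LT)^nM^{-n/2}\exp(M^{p/2}/p)$, where $p\ge2$, with a size bound exceeding $M^n$. Making the first quantity smaller than $1$ forces $M^n\ge\exp(2(1+2LT)^2/p)$. We therefore sample exponentially distributed times with a rate proportional to $L$. Exponential times were used in MLP methods for elliptic PDEs by Beck et al.~\cite{BGJ}. Corollary~\ref{cor:L} shows that the resulting dependence on $L$ is optimal up to the constant in the exponent.

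For the negative part, the initial value encodes a coarse description of $x\in\R^m$ in the digits of one real number. Narrow bumps in $f$ read these digits and create a very small spatial pattern which depends on $2^m$ signs. Diffusion removes the initial value much faster than it removes the pattern. An unstable zero of $f$ then amplifies the pattern, and a stable zero finally erases it. Bounds on the pseudo-dimension show that small ANNs cannot reproduce all of these patterns. This last step follows a familiar approach to ANN lower bounds (cf.\ Yarotsky~\cite{Yar}).

The article is organized as follows. Section~\ref{sec:pde} contains the results on PDEs. Section~\ref{sec:ann} collects two facts on ANNs. Section~\ref{sec:mlp} treats the MLP approximations. Section~\ref{sec:main} combines these ingredients.

\section{Stability and instability of solutions of PDEs}\label{sec:pde}

In Lemma~\ref{lem:stab} we replace a log-Lipschitz problem by a Lipschitz problem with simple data. In Proposition~\ref{prop:family} we construct the solutions behind all of our lower bounds.

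We write $P_t=e^{t\Delta}$ for the heat semigroup in any dimension and $\Gamma_t(y)=(4\pi t)^{-1/2}e^{-y^2/(4t)}$ for its one-dimensional kernel. The letter $Z$ denotes a standard normal vector, and $[v]_b=\max\{-b,\min\{v,b\}\}$ for $b\ge0$. A \emph{circuit with $n$ gates} is a sequence of $n$ functions, each obtained by applying $a$ or $\max\{\cdot,0\}$ to an affine combination of the input variables and the preceding functions. It \emph{computes} any affine combination of the inputs and the gates.

\subsection{Perturbation estimates for log-Lipschitz nonlinearities}

Log-Lipschitz differential equations are classically known to depend H\"older continuously on their data. The next lemma is a version of this fact. Its hypothesis, for $L\ge0$, is
\begin{equation}\label{eq:H}
|f(0)|\le\kappa,\qquad|f(v)-f(w)|\le\bigl(L+\kappa\ln\max\{1,|v|,|w|,|v-w|^{-1}\}\bigr)|v-w|\quad(v\ne w).
\end{equation}

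\begin{lemma}\label{lem:stab}
Let $\kappa\ge1$. Then there is $c\ge1$, depending only on $\kappa$ and $T$, with the following property. Let $d\in\N$, $L\ge0$, $\eps\in(0,1]$, let $f$ satisfy \eqref{eq:H}, let $u$ be a $\kappa$-admissible solution for $f$, and put $B=c((1+L)d/\eps)^c$. Then there are $r\colon\R\to\R$, $\tilde g\colon\R^d\to\R$, and $F\colon\R^2\to\R$, each computed by a circuit with at most $B$ gates, such that
\begin{enumerate}
\item $|\tilde g|\le B$, $|F|\le B$, $F(t,\cdot)=0$ for $t\le0$, and each $F(t,\cdot)$ is $(L+\kappa\ln B)$-Lipschitz, and
\item the unique bounded continuous solution on $[0,T]\times\R^d$ of
\begin{equation}\label{eq:fix}
\tilde u(t,x)=\E[\tilde g(x+r(t)Z)]+\int_0^tP_{t-s}\bigl[F(s,\tilde u(s,\cdot))\bigr](x)\,ds
\end{equation}
satisfies $|u(t,x)-\tilde u(t,x)|\le\eps e^{Lt}$ on $[0,T]\times[0,1]^d$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
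Let $J=\lceil4\kappa T\rceil$ and $I_j=((j-1)T/J,jT/J)$. Let $R\ge2$ be an integer and put $R_j=R^{2^{J-j}}$ for $0\le j\le J$. The letter $D$ denotes quantities which are independent of $R$ and bounded by $C((1+L)d)^C$ with $C=C(\kappa,T)$.

For $1\le j\le J$ let $f_j$ interpolate $f$ linearly on $[-R_j,R_j]$ with mesh $1/R_j$, and extend it by constants. By \eqref{eq:H}, $f_j$ is $(L+\kappa\ln R_j)$-Lipschitz and $|f-f_j|\le DR_j^{-1/2}$ on $[-R_j,R_j]$. Since \eqref{eq:H} also gives $|f(v)|\le D(1+v^2)$, we obtain for all $v\in\R$ that
\begin{equation}\label{eq:fj}
|f(v)-f_j(v)|\le DR_j^{-1/2}(1+|v|)^3.
\end{equation}
Put $A=R_0\max_j\|f_j\|_\infty$ and
\[
F(t,v)=\sum_{j=1}^J[f_j(v)]_{A\operatorname{dist}(t,\R\setminus I_j)}.
\]
For $t\in I_j$ the function $F(t,\cdot)$ is $(L+\kappa\ln R_j)$-Lipschitz and satisfies $|F(t,v)|\le|f_j(v)|$. It equals $f_j$ unless $t$ is within $1/R_0$ of an endpoint of $I_j$. Let $\tilde g=[\cR(\mathbf G)]_{R_0}$, where $\mathbf G$ satisfies \eqref{eq:adm} with accuracy $1/R_0$. Let $r$ interpolate $\sqrt{2t}$ linearly on $[0,T]$ with $R_0^2$ equal steps, and extend it by constants. With $g=u(0,\cdot)$ we have
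\begin{equation}\label{eq:gr}
|g-\tilde g|\le g^2/R_0+|g-\cR(\mathbf G)|,\qquad|r(t)-\sqrt{2t}|\le\sqrt{2T}/R_0\quad(0\le t\le T).
\end{equation}
Picard iteration shows that \eqref{eq:fix} has a unique bounded continuous solution.

The functions $u$ and $f(u)$ grow at most polynomially. It\^o's formula with localization therefore gives $u(t)=P_tg+\int_0^tP_{t-s}f(u(s))\,ds$. Fix $(t,x)\in[0,T]\times[0,1]^d$, and for $s\le t$ put
\[
\varphi(s)=P_{t-s}\bigl[|u(s)-\tilde u(s)|\bigr](x),\qquad\delta(s)=P_{t-s}\bigl[|f(u(s))-F(s,u(s))|\bigr](x).
\]
Every fixed moment of $\|Z\|$ is bounded by a polynomial in $d$. Hence \eqref{eq:adm}, \eqref{eq:fj}, and \eqref{eq:gr} yield
\[
\varphi(s)\le\frac D{R_0}+\int_0^s\bigl(\ell(z)\varphi(z)+\delta(z)\bigr)\,dz,\qquad\int_{I_j\cap[0,t]}\delta(z)\,dz\le DR_j^{-1/2},
\]
where $\ell=L+\kappa\ln R_j$ on $I_j$. We have $\kappa T/J\le1/4$, $R_0^{-1}\le R_1^{-1/2}$, and $\prod_{i=j}^JR_i=R_j^2/R$. Gronwall's inequality thus shows that
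\[
|u(t,x)-\tilde u(t,x)|=\varphi(t)\le De^{Lt}\sum_{j=1}^JR_j^{-1/2}\prod_{i=j}^JR_i^{1/4}=JDe^{Lt}R^{-1/4}.
\]
Choose $R=2+\lceil(JD/\eps)^4\rceil$. Then $R_0$, the gate counts, and the suprema of $|F|$ and $|\tilde g|$ are at most $B$, provided that $c$ is large enough.
\end{proof}

\subsection{A step function with a hidden low frequency}

In the rest of Section~\ref{sec:pde}, $m$ is a sufficiently large integer and the constants in $O(\cdot)$ are absolute. We write $\tO(X)$ for a quantity of modulus at most $Cm^CX$ with $C$ absolute. For $\ell\in\{-4,\dots,4\}$ put
\[
\iota_0(\ell)=\mathbf 1_{\{|\ell|=1\}}-\mathbf 1_{\{|\ell|=2\}},\qquad\iota_1(\ell)=\mathbf 1_{\{|\ell|=3\}}-\mathbf 1_{\{|\ell|=4\}}.
\]
We construct a function $b$ which the heat flow removes almost at once, while $\iota_0\circ b$ and $\iota_1\circ b$ evolve like a cosine and a sine.

\begin{lemma}\label{lem:step}
There is a compactly supported step function $b\colon\R\to\{-4,\dots,4\}$ with $O(m^7)$ jumps such that
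\begin{enumerate}
\item $\|P_tb\|_\infty\le e^{-m^2}$ for all $t\ge1/(400m)$, and
\item the function $\xi(t,x)=2e^{\pi^2t}\bigl(P_t[\iota_0\circ b](x),P_t[\iota_1\circ b](x)\bigr)$ satisfies, uniformly in $t\in[\frac12,1]$ and $x\in\R$, that
\[
\xi(t,x)=\omega(x)(\cos\pi x,\sin\pi x)+O(m^{-2}),\qquad\omega(x)=\max\{0,1-|x|/m^3\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $(\zeta_0,\zeta_1)(x)=\frac12\omega(x)(\cos\pi x,\sin\pi x)$, and divide $[-m^3,m^3]$ into cells of length $m^{-2}$. Since $|\zeta_0|+|\zeta_1|\le1$, each cell $I$ contains disjoint intervals $I_0,I_1$ with $|I_i|=|\int_I\zeta_i|$. On $I_i$ let $|b|=2i+1$ if $\int_I\zeta_i>0$, and $|b|=2i+2$ otherwise. Let $b=0$ elsewhere.

The function $\iota_i\circ b-\zeta_i$ has integral zero on each cell, so it has a primitive bounded by $2m^{-2}$. Integration by parts gives $\|P_t(\iota_i\circ b-\zeta_i)\|_\infty=O(m^{-2})$ for $t\ge\frac12$. Since $\omega$ is $m^{-3}$-Lipschitz, we also have $P_t\zeta_i=e^{-\pi^2t}\zeta_i+O(m^{-3})$ for $t\le1$. This proves (ii), whatever the sign of $b$.

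To choose the sign we use a classical property of Chebyshev polynomials of the second kind. Let $n=m^2$, and define $s_n(\cos\vartheta)=\operatorname{sign}\sin((n+1)\vartheta)$ for $\vartheta\in(0,\pi)$. This function has $n$ jumps in $(-1,1)$ and is orthogonal there to every polynomial $Q$ of degree less than $n$. Indeed, $Q(\cos\vartheta)\sin\vartheta$ is a sine polynomial of degree at most $n$, whereas the sine series of $\operatorname{sign}\sin((n+1)\vartheta)$ contains only multiples of $n+1$. On each interval $I_i$ let the sign of $b$ be an affine copy of $s_n$.

We have $|\Gamma_t(z)|\le t^{-1/2}$ for $|\operatorname{Im}z|\le\sqrt t$. Cauchy's estimate therefore gives $\|\Gamma_t^{(n)}\|_\infty/n!\le t^{-(n+1)/2}$. Taylor expansion of the kernel on each $I_i$ shows for $t\ge1/(400m)$ that
\[
\|P_tb\|_\infty\le8m^3\,m^{-2n}\,t^{-(n+1)/2}\le160\,m^{7/2}(20m^{-3/2})^{m^2}\le e^{-m^2}.\qedhere
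\]
\end{proof}

\subsection{Many separated solutions with a common initial value}

\begin{proposition}\label{prop:family}
There is an absolute constant $C_0\ge2$ with the following property. For every sufficiently large $m$ there exist $g\colon\R^m\times\R\to\R$, a finite set $\Sigma$ with $|\Sigma|\ge\frac12\exp(2^m/8)$, and $C_0m$-Lipschitz functions $f_\sigma\in C_c^\infty((-3,3))$ with $f_\sigma(0)=0$, $\sigma\in\Sigma$, such that the bounded smooth solutions of
\[
\partial_tu_\sigma=\Delta u_\sigma+f_\sigma(u_\sigma),\qquad u_\sigma(0,\cdot)=g
\]
on $[0,\infty)\times\R^{m+1}$ have the following properties.
\begin{enumerate}
\item The function $g$ is a sum of $m+1$ univariate functions. Each is $1$-Lipschitz, is bounded together with each of its derivatives, and is realized by a softplus ANN with one hidden layer of width $O(m^7)$.
\item It holds that $|u_\sigma|\le1$ for $t\le1$, and $0\le2-u_\sigma\le2e^{-m(t-1)}$ for $t\ge1$.
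\item For all $\sigma\ne\sigma'$, $q\in\{1,\dots,m\}$, $t\in[1-\frac1{400m},1]$, and $y\in[0,1]$ it holds that
\[
\int_{[0,1]^m}|u_\sigma(t,qx,y)-u_{\sigma'}(t,qx,y)|\,dx\ge m^{-5}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
Let $b$ and $\xi$ be as in Lemma~\ref{lem:step}, and put
\[
\lambda=400m,\qquad h=e^{-20m},\qquad K=h^{-3},\qquad\gamma=(2e^{\pi^2})^{-m}\in[e^{-11m},e^{-10m}].
\]

\emph{Step 1: the patterns.} Regard an array $\sigma=(\sigma_k)_{k\in\{0,1\}^m}$ of signs as the multilinear form $\sigma(z_1,\dots,z_m)=\sum_k\sigma_k\prod_jz_{j,k_j}$ on $(\R^2)^m$. Let $\|\sigma\|_*$ be its supremum over unit vectors. Every unit vector is within $1/(2m)$ of one of $7m$ equally spaced points on the circle. Hence $\|\sigma\|_*$ is at most twice the maximum of $|\sigma|$ over $m$-tuples of these points. By Hoeffding's inequality, the proportion of arrays with $\|\sigma\|_*>m/2$ is at most $2(7m)^me^{-m^2/32}\le\frac12$.

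The same inequality shows that a Hamming ball of radius $2^m/4$ contains a proportion of at most $\exp(-2^m/8)$ of all arrays. The greedy Gilbert--Varshamov selection therefore gives a set $\Sigma$ of the required size whose elements satisfy
\begin{equation}\label{eq:sigma}
\|\sigma\|_*\le m/2,\qquad\sum\nolimits_k|\sigma_k-\sigma'_k|^2\ge2^m\quad(\sigma\ne\sigma').
\end{equation}

For $\ell\in\{-4,\dots,4\}^m$ let $E_\sigma(\ell)=\sum_k\sigma_k\prod_j\iota_{k_j}(\ell_j)$. At most one summand is nonzero, so $|E_\sigma|\le1$. With $\mathbf b(x)=(b(x_1),\dots,b(x_m))$ we have
\begin{equation}\label{eq:pattern}
P_t[E_\sigma\circ\mathbf b](x)=(2e^{\pi^2t})^{-m}H_\sigma(t,x),\qquad H_\sigma(t,x)=\sigma(\xi(t,x_1),\dots,\xi(t,x_m)).
\end{equation}
Let $t\in[\frac12,1]$ and $q\in\{1,\dots,m\}$. By Lemma~\ref{lem:step}, $\|\xi\|\le1+O(m^{-2})$, and the Gram matrix in $L^2([0,1])$ of the two components of $\xi(t,q\,\cdot)$ is $\frac12\mathrm I+O(m^{-2})$. The eigenvalues of its $m$-th tensor power are thus at least $2^{-m-1}$. Together with \eqref{eq:sigma} this gives
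\begin{equation}\label{eq:Hbounds}
\|H_\sigma(t,\cdot)\|_\infty\le m,\qquad\int_{[0,1]^m}|H_\sigma(t,qx)-H_{\sigma'}(t,qx)|^2\,dx\ge\tfrac12\quad(\sigma\ne\sigma').
\end{equation}

\emph{Step 2: the encoding.} Let $w_0(y)=\max\{0,\min\{1,2-|y|\}\}$ and
\[
w(y)=w_0(y)-3w_0(y-4)+3w_0(y-8)-w_0(y-12),\qquad W(s,y)=P_sw(y).
\]
Then $w$ is $3$-Lipschitz, $|w|\le3$, and $w=1$ on $[-1,1]$. As $w$ is a third difference,
\begin{equation}\label{eq:Wdecay}
\|W(s,\cdot)\|_\infty=O(\|\Gamma_s'''\|_\infty)=O(s^{-2}).
\end{equation}
Since $w$ also has compact support, there is an absolute $S\ge1$ with $|W|\le\frac1{20}$ outside $Q=[0,S]\times[-S,S]$.

Fix a smooth $\chi\colon\R\to[0,1]$ which is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Put
\[
M(r)=\int_Q\chi\Bigl(\frac{W(s,z)-1-r}h\Bigr)\,ds\,dz,\qquad\mu=M(0).
\]
For $|z|\le\frac12$ and $0<s\le1/\lambda$ we have $|W(s,z)-1|\le8e^{-1/(16s)}\le h/2$. Hence $1/\lambda\le\mu\le2S^2$. Fubini's theorem gives $\int_{1/2}^1M(\beta r)\,d\beta\le4S^2h/|r|$ for $r\ne0$. We can therefore fix $\beta\in[\frac12,1]$ with
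\begin{equation}\label{eq:offdiag}
\sum_{i\in\mathbb Z,\ 0<|i|\le10^m}M(\beta i10^{-m-1})=\tO(10^mh).
\end{equation}

Let $\mathfrak a(\ell)=\beta\sum_{j=1}^m10^{-j-1}\ell_j$ for $\ell\in\{-4,\dots,4\}^m$. These numbers are distinct multiples of $\beta10^{-m-1}$ and lie in $[-\beta/20,\beta/20]$. Define
\[
\psi(r)=\sum_\ell E_\sigma(\ell)\,\chi\Bigl(\frac{r-1-\mathfrak a(\ell)}h\Bigr),\qquad\Theta(r)=\int_Q\psi(r+W(s,z))\,ds\,dz.
\]
The summands of $\psi$ have disjoint supports. Thus $|\psi|\le1$, $|\psi'|=O(1/h)$, and $\psi$ is supported in $[0.9,1.1]$. Moreover, $|\Theta|\le2S^2$, and \eqref{eq:offdiag} gives
\begin{equation}\label{eq:read}
\Theta(\mathfrak a(\ell))=\sum_{\ell'}E_\sigma(\ell')M(\mathfrak a(\ell')-\mathfrak a(\ell))=\mu E_\sigma(\ell)+\tO(10^mh).
\end{equation}

Let $\bar b(x)=h^{-1}\int_0^hb(x+s)\,ds$. This function is $8/h$-Lipschitz, compactly supported, and piecewise affine with $O(m^7)$ pieces. It equals $b$ outside a set of measure $O(m^7h)$. Put $G(x)=\beta\sum_j10^{-j-1}\bar b(x_j)$. Then $|G|\le\frac1{20}$, and $G(x)=\mathfrak a(\mathbf b(x))$ unless some $x_j$ lies in the exceptional set. Lemma~\ref{lem:step} and \eqref{eq:read} imply for $t\in[1/\lambda,1]$ that
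\begin{equation}\label{eq:G}
\|P_tG\|_\infty\le e^{-m^2},\qquad P_t[\Theta\circ G]=\mu P_t[E_\sigma\circ\mathbf b]+\tO(10^mh).
\end{equation}

\emph{Step 3: the pattern is created.} Put $s_0=hK^{-3}\mu=h^{10}\mu$ and $c_0=m^2\gamma s_0/2\le s_0$. Let $v$ be the bounded mild solution on $[0,1]\times\R^{m+1}$ of
\[
\partial_tv=\Delta v+\lambda v+h\psi(v),\qquad v(0,x,y)=c_0+G(x)+w(Ky).
\]
The function $V=e^{-\lambda t}v$ satisfies
\begin{equation}\label{eq:V}
V=c_0+P_tG(x)+W(K^2t,Ky)+\rho,\qquad\rho(t)=h\int_0^te^{-\lambda s}P_{t-s}\psi(v(s))\,ds.
\end{equation}
In particular, $|\rho(t)|\le ht$.

Let $t\le1/\lambda$. If $(K^2t,Ky)\notin Q$, then $|v|\le e/5<0.9$, and hence $\psi(v)=0$. If $(K^2t,Ky)\in Q$, then $t\le S/K^2$ and $|P_tG-G|=O(h^{-1}K^{-1})=O(h^2)$. In this case \eqref{eq:V} gives $v=G(x)+W(K^2t,Ky)+O(h^2)$, and therefore
\[
e^{-\lambda t}\psi(v(t,x,y))=\psi\bigl(G(x)+W(K^2t,Ky)\bigr)+O(h).
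\]

Now let $t\in[1/\lambda,1]$. Split $\rho=\rho_1+\rho_2$ into the integrals over $[0,1/\lambda]$ and $[1/\lambda,t]$. The preceding paragraph and a change of variables show that
\[
\rho_1(t,x,y)=hK^{-3}\int_Q\Gamma_{t-s/K^2}(y-z/K)\Bigl(P_{t-s/K^2}\bigl[\psi(G+W(s,z))\bigr](x)+O(h)\Bigr)\,ds\,dz.
\]
Here $t-s/K^2\ge1/(2\lambda)$. Differentiating the Gaussian kernels shows that $\Gamma_{t-s/K^2}(y-z/K)=\Gamma_t(y)+\tO(K^{-1})$, and that $P_{t-s/K^2}-P_t$ has norm $\tO(K^{-2})$ on $L^\infty(\R^m)$. Using \eqref{eq:G} and $\mu\ge1/\lambda$ we obtain
\begin{equation}\label{eq:rho1}
\begin{split}
\rho_1(t,x,y)&=hK^{-3}\bigl(\Gamma_t(y)P_t[\Theta\circ G](x)+\tO(h)\bigr)\\
&=s_0\bigl(\Gamma_t(y)P_t[E_\sigma\circ\mathbf b](x)+\tO(10^mh)\bigr).
\end{split}
\end{equation}

\emph{Step 4: the pattern is amplified.} By \eqref{eq:Wdecay} and \eqref{eq:G} we have for $t\in[1/\lambda,1]$ that
\[
|P_tG|+|W(K^2t,Ky)|=\tO(h^{12})=\tO(hs_0).
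\]
As $v$ grows, it meets the support of $\psi$ a second time. To control this, let $V_*$ be the supremum of $|V|$ over $[1/\lambda,1]\times\R^{m+1}$. The inequality $|\psi(v)|\le2|v|$ gives $|\rho_2|\le2hV_*$. Hence \eqref{eq:V} and \eqref{eq:rho1} show that $V_*\le\tO(s_0)+2hV_*$. It follows that $V_*=\tO(s_0)$ and $\rho_2=\tO(hs_0)$.

Put $\eta=e^{-\lambda}/(m^2\gamma s_0)$ and $u^\circ_\sigma=\eta v$. Since $e^{-\lambda}=h^{20}$, we have $\eta\le h^9$. Since $10^mh/\gamma\le e^{-6m}$, we obtain for $t\in[1/\lambda,1]$ that
\[
u^\circ_\sigma(t,x,y)=e^{\lambda(t-1)}\Bigl(\tfrac12+\frac{\Gamma_t(y)}{m^2\gamma}P_t[E_\sigma\circ\mathbf b](x)+O(e^{-5m})\Bigr).
\]
For $t\in[1/\lambda,\frac12]$ this is $\tO(e^{-189m})$. For $t\le1/\lambda$, \eqref{eq:V} gives $u^\circ_\sigma=O(\eta)$. For $t\in[\frac12,1]$, \eqref{eq:pattern} gives
\begin{equation}\label{eq:flash}
u^\circ_\sigma(t,x,y)=\tfrac12e^{\lambda(t-1)}+m^{-2}e^{-(\lambda-\pi^2m)(1-t)}\Gamma_t(y)H_\sigma(t,x)+O(e^{-5m}).
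\end{equation}
By \eqref{eq:Hbounds}, we conclude that $|u^\circ_\sigma|\le0.6$ for $t\in[0,1]$ and that $u^\circ_\sigma(1,\cdot)\ge0.4$.

\emph{Step 5: conclusion.} Fix $f_*\in C_c^\infty((-3,3))$ with $f_*(r)=r$ on $[-1,1]$, $f_*(2)=0$, and $f_*(r)\ge(2-r)/8$ on $[\frac14,2]$. Define
\[
f_\sigma(r)=\lambda f_*(r)+\eta h\,\psi(r/\eta).
\]
This function has Lipschitz constant $O(m)$. Since $|u_\sigma^\circ|\le1$, the function $u^\circ_\sigma$ is a mild solution for $f_\sigma$ on $[0,1]$. Its initial value does not depend on $\sigma$. Up to an additive constant, this initial value is a sum of $m+1$ compactly supported piecewise affine univariate functions. They are $1$-Lipschitz because $\eta\le h^9$.

Write each of them as a linear combination of $O(m^7)$ translates of $\max\{z,0\}$, and replace $\max\{z,0\}$ by $N^{-1}\ln(1+e^{Nz})$. This amounts to convolution with a logistic density of scale $1/N$, so the resulting function $g$ satisfies (i). For large $N$, Gronwall's inequality gives $|u_\sigma-u^\circ_\sigma|\le e^{-5m}$ on $[0,1]\times\R^{m+1}$ for all $\sigma$. Thus \eqref{eq:flash} holds for $u_\sigma$, we have $|u_\sigma|\le1$ for $t\le1$, and $u_\sigma(1,\cdot)\in[\frac14,\frac34]$.

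On $[\frac14,2]$ we have $f_\sigma=\lambda f_*$. Comparison with spatially constant solutions gives $0\le2-u_\sigma\le2e^{-\lambda(t-1)/8}$ for $t\ge1$. This proves (ii). Finally, by \eqref{eq:Hbounds} and \eqref{eq:flash}, the difference in (iii) has $L^2([0,1]^m)$-norm at least $m^{-2}/C$ with $C$ absolute. It is bounded by $2$, so its $L^1$-norm is at least $m^{-4}/(2C^2)\ge m^{-5}$. This proves (iii).
\end{proof}

\section{ANN calculus and ANN capacity}\label{sec:ann}

This section contains two essentially known facts. Lemma~\ref{lem:circuit} converts circuits into ANNs (cf.\ the calculus in \cite[Section~3]{AJKP}). Lemma~\ref{lem:packing} limits the number of separated functions which small ANNs can realize.

\subsection{ANN approximations for circuits}

\begin{lemma}\label{lem:circuit}
Let $v\colon\R^k\to\R$ be computed by a circuit with $n$ gates. Then on every compact set $v$ is a uniform limit of realizations of ANNs with at most $C(n+k)^3$ parameters, where $C$ is absolute.
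\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
If $a(x)=\max\{x,\theta x\}$, then $a(x)-a(-x)=(1+\theta)x$ and $a(x)+a(-x)=|1-\theta||x|$. Hence $x$ and $\max\{x,0\}$ are linear combinations of $a(x)$ and $a(-x)$. For the softplus function, $a(x)-a(-x)=x$, and $a(Nx)/N\to\max\{x,0\}$ uniformly as $N\to\infty$. In both cases it suffices to treat circuits with at most $2n$ gates, all of which use $a$. Compute one gate per layer, and carry each input and each earlier gate forward with two neurons. The resulting depth and width are $O(n+k)$.
\end{proof}

\subsection{Packing numbers for ANNs}

The pseudo-dimension of a class of real functions is the Vapnik--Chervonenkis dimension of the class of their subgraphs. We use the following published results.
\begin{enumerate}[label=(\alph*)]
\item There is $C=C(a)$ such that the realizations of any fixed architecture with at most $W$ real parameters have pseudo-dimension at most $CW^C$. For piecewise affine activations see Bartlett et al.~\cite{BHLM}. For Pfaffian activations see Karpinski \& Macintyre~\cite{KM}. The softplus function is Pfaffian because $s=a'$ satisfies $s'=s(1-s)$.
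\item A finite class of $[0,1]$-valued measurable functions with pseudo-dimension at most $D$, whose pairwise $L^1$-distances under some probability measure exceed $\delta\in(0,1)$, has at most $e(D+1)(2e/\delta)^D$ elements. See Haussler~\cite{Hau}.
\end{enumerate}

\begin{lemma}\label{lem:packing}
There is $C=C(a)$ with the following property. Let $\nu$ be a Borel probability measure on $\R^k$, let $\delta\in(0,1)$, and let $\Phi_1,\dots,\Phi_N$ be ANNs with input dimension $k$ and at most $W$ parameters. Assume that the functions $[\cR(\Phi_i)]_1$ have pairwise $L^1(\nu)$-distances at least $\delta$. Then $\ln N\le CW^C\ln(2/\delta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
The hidden widths sum to at most $W$, so at most $2^W$ architectures occur. Composition with the nondecreasing map $v\mapsto(1+[v]_1)/2$ does not increase the pseudo-dimension. Apply (a) and (b) to each architecture and sum.
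\end{proof}

\section{MLP approximations with exponentially distributed times}\label{sec:mlp}

We now approximate the solution of \eqref{eq:fix} by the MLP recursion of \cite{HJKNW} with a different law for the random times. This law makes each sample a contraction in a weighted norm. It does not depend on $t$, so no interpolation of MLP approximations in time is needed.

\begin{lemma}\label{lem:mlp}
Let $\mathfrak p\ge2$ and $B,M\ge1$. Let $r,\tilde g,F$ be computed by circuits with at most $B$ gates. Assume that $|\tilde g|,|F|\le B$, that $F(t,\cdot)=0$ for $t\le0$, and that each $F(t,\cdot)$ is $M$-Lipschitz. Let $\tilde u$ be the bounded continuous solution of \eqref{eq:fix}. Then for every $n\in\N$ there is a jointly measurable random field $U_n$, every realization of which is computed by a circuit with at most $2B\cdot20^n$ gates, such that
\[
\|U_n(t,x)-\tilde u(t,x)\|_{L^{\mathfrak p}(\Omega)}\le CBe^{CMt}(3/4)^n\qquad(t\in[0,T],\ x\in\R^d).
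\]
The constant $C$ depends only on $\mathfrak p$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mlp}]
By the Marcinkiewicz--Zygmund inequality there is $K=K(\mathfrak p)\ge1$ such that the mean of $N$ independent copies of a random variable $X$ has $L^{\mathfrak p}$-distance at most $KN^{-1/2}\|X\|_{L^{\mathfrak p}}$ from $\E X$. Let $\beta=12KM$, and let $\tau$ be exponentially distributed with rate $\beta$ and independent of $Z$. For a random field $Y$ independent of $(\tau,Z)$ put
\[
A[Y](t,x)=\beta^{-1}e^{\beta\tau}F\bigl(t-\tau,Y(t-\tau,x+\sqrt{2\tau}Z)\bigr).
\]
This vanishes when $\tau\ge t$, so values of $Y$ at negative times play no role. Equation \eqref{eq:fix} reads $\tilde u=\E[\tilde g(x+r(t)Z)]+\E A[\tilde u]$. Let
\[
\|Y\|_\beta=\sup_{t\in[0,T],\,x\in\R^d}e^{-\beta t}\|Y(t,x)\|_{L^{\mathfrak p}(\Omega)}.
\]
If $(Y,Y')$ is independent of $(\tau,Z)$, then conditioning on $(\tau,Z)$ and using $e^{\beta\tau}e^{\beta(t-\tau)}=e^{\beta t}$ gives
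\begin{equation}\label{eq:contract}
\|A[Y]-A[Y']\|_\beta\le\tfrac1{12K}\|Y-Y'\|_\beta.
\end{equation}

Let $U_0=0$ and, recursively,
\[
U_n=\operatorname{Av}_{4^n}\bigl(\tilde g(x+r(t)Z)+A[0]\bigr)+\sum_{l=1}^{n-1}\operatorname{Av}_{4^{n-l}}\bigl(A[U_l]-A[U_{l-1}]\bigr).
\]
Here $\operatorname{Av}_N$ is the mean of $N$ independent copies. Within each difference both terms use the same $(\tau,Z)$, and the copies of $U_l$ and $U_{l-1}$ are independent of each other and of $(\tau,Z)$.

The expectations telescope, so $\E U_n-\tilde u=\E(A[U_{n-1}]-A[\tilde u])$. Let $e_n=\|U_n-\tilde u\|_\beta$. We have $e_0\le B$ because $|\tilde u|\le B(1+t)$. The field inside the first mean has norm at most $2B$. Hence \eqref{eq:contract} yields
\[
e_n\le\tfrac1{12}e_{n-1}+2KB\,2^{-n}+\tfrac1{12}\sum_{l=1}^{n-1}2^{-(n-l)}(e_l+e_{l-1}).
\]
Induction gives $e_n\le4KB(3/4)^n$, since the three terms contribute at most the fractions $\frac19$, $\frac12$, and $\frac7{18}$ of this bound.

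Once all random variables are fixed, $U_n$ is obtained from affine operations and $N_n$ evaluations of $F$ or of a map $(t,x)\mapsto\tilde g(x+r(t)z)$ with constant $z$. Each evaluation needs at most $2B$ gates. We have $N_0=0$ and
\[
N_n\le2\cdot4^n+\sum_{l=1}^{n-1}4^{n-l}(N_l+N_{l-1}+2).
\]
Induction gives $N_n\le20^n$.
\end{proof}

\section{Upper and lower bounds for ANN approximations of solutions of semilinear heat PDEs}\label{sec:main}

Proposition~\ref{prop:upper} is the general upper bound and Theorem~\ref{thm:main} is the general counterexample. From now on, constants may depend on $T$, $p$, and $a$.

\subsection{Upper bounds for log-Lipschitz nonlinearities}

\begin{proposition}\label{prop:upper}
For every $\kappa\ge1$ there is $c$ with the following property. Let $d\in\N$, $L\ge0$, $\eps\in(0,1]$, $t_*\in[0,T]$, let $f$ satisfy \eqref{eq:H}, let $u$ be a $\kappa$-admissible solution for $f$, and let $\nu$ be a Borel probability measure on $[0,t_*]\times[0,1]^d$. Then there is an ANN $\Phi$ with
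\[
\|u-\cR(\Phi)\|_{L^p(\nu)}\le\eps\qquad\text{and}\qquad\cP(\Phi)\le c\bigl((1+L)e^{Lt_*}d/\eps\bigr)^c.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Jensen's inequality we may assume that $p\ge2$. Apply Lemma~\ref{lem:stab} with accuracy $\eps e^{-Lt_*}/3$. Then apply Lemma~\ref{lem:mlp} with $\mathfrak p=p$ and $M=1+L+\kappa\ln B$. Both $B$ and $e^{Mt_*}\le e^Te^{Lt_*}B^{\kappa T}$ are bounded by a polynomial in $(1+L)e^{Lt_*}d/\eps$. The same is therefore true of $20^n$, where $n\in\N$ is minimal with $CBe^{CMt_*}(3/4)^n\le\eps/3$. By Fubini's theorem, some realization of $U_n$ satisfies $\|U_n-\tilde u\|_{L^p(\nu)}\le\eps/3$. Lemma~\ref{lem:circuit} turns it into an ANN of the required size, with a further error of at most $\eps/3$.
\end{proof}

\subsection{Lower bounds in terms of the Lipschitz constant}

\begin{proposition}\label{prop:lower}
There is $c_1\ge1$ with the following property. Let $m$ be sufficiently large, let $d\ge m+1$, and let $q\in\{1,\dots,m\}$ satisfy $q^{-2}\le T$. Then, in the notation of Proposition~\ref{prop:family}, there is $\sigma\in\Sigma$ such that
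\[
U_\sigma(t,x)=u_\sigma(q^2t,qx_1,\dots,qx_{m+1}),\qquad(t,x)\in[0,T]\times\R^d,
\]
satisfies $\cC(U_\sigma,m^{-c_1})\ge e^{m/c_1}$.

Moreover, let $C\ge1$, $A\in(0,Cd^C]$, and $|z|\le Cd^C$. Then $z+AU_\sigma$ is a $\kappa$-admissible solution for the $C_0q^2m$-Lipschitz function $Aq^2f_\sigma((\cdot-z)/A)$, where $\kappa$ depends only on $C$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\nu$ be the uniform distribution on the set of all $(t,x)\in[0,T]\times[0,1]^d$ with $q^2t\in[1-\frac1{400m},1]$ and $qx_{m+1}\le1$. This set has volume $1/(400mq^3)\ge m^{-5}$. By Proposition~\ref{prop:family}, the functions $U_\sigma$ are bounded by $1$ on it and have pairwise $L^1(\nu)$-distances at least $m^{-5}$.

Let $W=\max_\sigma\cC(U_\sigma,m^{-c_1})$, which we may assume to be finite, and let $\Phi_\sigma$ be corresponding ANNs. With $p'=\min\{p,1\}$, Jensen's inequality gives
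\[
\bigl\|U_\sigma-[\cR(\Phi_\sigma)]_1\bigr\|_{L^1(\nu)}\le2\int|U_\sigma-\cR(\Phi_\sigma)|^{p'}\,d\nu\le2\bigl(m^{5-c_1p}\bigr)^{p'/p}\le m^{-5}/4
\]
if $c_1$ is large enough. The functions $[\cR(\Phi_\sigma)]_1$ thus have pairwise distances at least $m^{-5}/2$. Lemma~\ref{lem:packing} yields
\[
2^m/8-1\le\ln|\Sigma|\le C'W^{C'}\ln(4m^5)
\]
with $C'=C'(a)$. After enlarging $c_1$ we obtain the first claim.

For the second claim, the PDE follows by scaling, and $|z+AU_\sigma|\le|z|+2A$. The initial value is a sum of at most $d$ univariate $Ad$-Lipschitz functions, which bounds its gradient. For the softplus activation it is realized exactly by an ANN with $O(d^9)$ parameters. For the other activations, interpolate each summand on $[-n,n]$ with mesh $1/n$, where $n=\lceil1/\eps\rceil$, and extend by constants. The error in the $j$-th summand is at most $Ad\eps(1+x_j^2)$. By the identities in the proof of Lemma~\ref{lem:circuit}, the sum of the interpolants is realized exactly by an ANN with $O(d^2n^2)$ parameters. This gives \eqref{eq:adm}.
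\end{proof}

\begin{corollary}\label{cor:L}
There are $\kappa,c\ge1$ such that for all sufficiently large $L\in\N$ the following statements hold.
\begin{enumerate}
\item For every $d\in\N$ and every $L$-Lipschitz $f$ with $f(0)=0$, every $\kappa$-admissible solution $u$ satisfies $\cC(u,\eps)\le e^{cL}(d/\eps)^c$ for all $\eps\in(0,1]$.
\item For $d=L$ there are such $f$ and $u$ with $\cC(u,L^{-c})\ge e^{L/c}$.
\end{enumerate}
In particular, $e^{cL}$ in \textup{(i)} cannot be replaced by $e^{o(L)}$, whatever the fixed exponent of $d/\eps$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:L}]
For (ii), apply Proposition~\ref{prop:lower} with $q=\lceil T^{-1/2}\rceil$, $m=\lfloor L/(C_0q^2)\rfloor$, $A=1$, and $z=0$. For (i), apply Proposition~\ref{prop:upper} with $t_*=T$, the uniform distribution, and accuracy $\eps/\max\{1,T^{1/p}\}$.
\end{proof}

\subsection{Lower bounds for a single nonlinearity}

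We now place the nonlinearities for different dimensions on disjoint intervals. Each solution stays inside its own interval and is not affected by the others.

\begin{theorem}\label{thm:main}
Let $\Lambda\colon[1,\infty)\to[1,\infty)$ be nondecreasing, let $k\in\N$, and let $m_d\in\{0,\dots,d-1\}$, $d\in\N$, satisfy $m_d\to\infty$ and $m_d/\Lambda(d^k)\to0$. Then for each of the following two statements there exist $\kappa,c\ge1$, $f\in C(\R,\R)$, and $\kappa$-admissible solutions $u_d$, $d\in\N$, for $f$ which satisfy that statement together with items~\textup{(i)} and~\textup{(ii)} of Theorem~\ref{thm:separation}.
\begin{enumerate}[label=(\Alph*)]
\item The function $f$ has compact support and satisfies \eqref{eq:small}, $\sup_d\|u_d\|_\infty<\infty$, and $\cC(u_d,d^{-c})\ge e^{m_d/c}$ for all sufficiently large $d$.
\item The function $f$ is smooth and satisfies \eqref{eq:large}, and $\cC(u_d,1)\ge e^{m_d/c}$ for all sufficiently large $d$.
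\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $d$ put
\[
q_d=\min\Bigl\{m_d,\Bigl\lfloor\sqrt{\Lambda(d^k)/(2C_0m_d)}\Bigr\rfloor\Bigr\},\qquad L_d=C_0q_d^2m_d.
\]
Then $q_d\to\infty$ and $L_d\le\min\{\Lambda(d^k)/2,C_0d^3\}$. Choose $d_0$ such that Proposition~\ref{prop:lower} applies to $(m_d,d,q_d)$ for all $d\ge d_0$. Denote the functions $U_\sigma$ and $f_\sigma$ which it provides by $U^d$ and $f^d$. Define
\begin{align*}
A_d&=d^{-k-3}/(12C_0),&z_d&=\textstyle\sum_{i\ge d}7A_i&&\text{in case (A)},\\
A_d&=d^{c_1},&z_d&=\textstyle\sum_{i\le d}(i^k+7A_i)&&\text{in case (B)}.
\end{align*}
In both cases the intervals $J_d=[z_d-3A_d,z_d+3A_d]$ are pairwise disjoint subsets of $(0,\infty)$. For $d\ge d_0$ put
\[
\phi_d=A_dq_d^2f^d\bigl((\cdot-z_d)/A_d\bigr),\qquad u_d=z_d+A_dU^d.
\]
Let $f=\sum_{d\ge d_0}\phi_d$, and let $u_d=0$ for $d<d_0$.

The function $\phi_d$ is $L_d$-Lipschitz and supported in $J_d$. For $d\ge d_0$ the solution $u_d$ takes its values in $J_d$, where $f=\phi_d$. Also $f(0)=0$. By Proposition~\ref{prop:lower}, all $u_d$ are therefore $\kappa$-admissible solutions for $f$ with a common $\kappa$. Item~(i) of Theorem~\ref{thm:separation} follows from item~(i) of Proposition~\ref{prop:family}. An affine change of the output does not alter the size of an ANN, so for $d\ge d_0$
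\[
\cC(u_d,A_dm_d^{-c_1})=\cC(U^d,m_d^{-c_1})\ge e^{m_d/c_1}.
\]
Since $m_d\le d$, this gives the lower bounds in (A) and (B).

Next we check the regularity of $f$. In case (B) the sum is locally finite and $J_d\subseteq[d^k,\infty)$. Thus $f$ is smooth and \eqref{eq:large} holds. In case (A) the set $\bigcup_dJ_d$ is bounded, and $\|\phi_d\|_\infty\le3A_dL_d\le d^{-k}/4$. Hence $f$ is continuous with compact support, and the $u_d$ are uniformly bounded. Each $\phi_d$ satisfies \eqref{eq:small} with $\Lambda/2$ in place of $\Lambda$. For $|v-w|\le d^{-k}$ this follows from $L_d\le\Lambda(d^k)/2$, and for $|v-w|>d^{-k}$ it follows from the bound on $\|\phi_d\|_\infty$. At most two summands contribute to $f(v)-f(w)$, so $f$ satisfies \eqref{eq:small}.

It remains to prove item~(ii) of Theorem~\ref{thm:separation}, and it suffices to consider $d\ge d_0$. Apply Proposition~\ref{prop:upper} to $\phi_d$ and $u_d$ with $L=L_d$, $t_*=t$, and the uniform distribution on $\{t\}\times[0,1]^d$. Fix the time input of the resulting ANN. As $L_d\le C_0d^3$, there is $c_2$, independent of $t$, $d$, and $\eps$, with
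\begin{equation}\label{eq:slice}
\cC(u_d(t,\cdot),\eps)\le c_2(e^{L_dt}d/\eps)^{c_2}.
\end{equation}
This settles $t=0$. Let $t>0$. The finitely many $d$ with $q_d^2t<2$ are absorbed into $c_t$ by \eqref{eq:slice}. For all other $d$, item~(ii) of Proposition~\ref{prop:family} gives
\[
\|u_d(t,\cdot)-z_d-2A_d\|_\infty\le2A_de^{-L_dt/(2C_0)}.
\]
If the right-hand side is at most $\eps$, an ANN with constant realization and $d+3$ parameters suffices. Otherwise $e^{L_dt}<(2A_d/\eps)^{2C_0}$, and \eqref{eq:slice} is a polynomial bound in $d$ and $1/\eps$ whose exponent does not depend on $t$.
\end{proof}

\subsection{Proofs of the results in the introduction}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Assume (i). Then $\Lambda(R)\le K+K\ln R$ for some $K$. Every $f$ as in (ii) therefore satisfies \eqref{eq:H} with $L=K$ and all sufficiently large $\kappa$. Admissibility is preserved when $\kappa$ increases. Proposition~\ref{prop:upper}, applied with $t_*=T$, the uniform distribution, and accuracy $\eps/\max\{1,T^{1/p}\}$, proves (ii). Since $\Lambda$ is nondecreasing, (ii) implies (iii) and (iv).

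Now assume that (i) fails. By monotonicity, $\varrho_d=\max_{j\in\{2,\dots,d\}}\Lambda(j)/\ln j$ tends to infinity. Put $m_1=0$ and
\[
m_d=\min\bigl\{d-1,\lfloor\Lambda(d)/\sqrt{\varrho_d}\rfloor\bigr\}\qquad(d\ge2).
\]
Then $m_d/\Lambda(d)\to0$, and $m_d\to\infty$ because $\varrho_d\le\Lambda(d)/\ln2$. There are infinitely many $d$ with $\varrho_d=\Lambda(d)/\ln d$, and along them $m_d/\ln d\to\infty$. Hence, for every $c>0$, the sequence $e^{m_d/c}$ is not bounded by any polynomial in $d$. Theorem~\ref{thm:main} with $k=1$ shows that both (iii) and (iv) fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Apply case (A) of Theorem~\ref{thm:main} with $\Lambda(R)=R^{1-\alpha}$, an integer $k>1/(1-\alpha)$, and $m_d=d-1$. The resulting $f$ is bounded, and \eqref{eq:small} gives $|f(v)-f(w)|\le|v-w|^\alpha$ for $|v-w|\le1$. Hence $f$ is $\alpha$-H\"older continuous.
\end{proof}

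\end{document}
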